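# Average-Case Lower Bounds for Renting Servers in the Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the server renting problem, jobs with unknown lengths in $[1,\mu]$ are assigned online to servers, and the goal is to minimize the total rental time. Kamali and López-Ortiz proved that Move To Front (MTF) is $O(\mu)$-competitive and observed that it does very well on uniformly random inputs. They asked for bounds on its average-case performance under arbitrary distributions. We answer this question for Poisson arrivals of independent, identically distributed jobs. The *average-case ratio* of an algorithm is its long-run cost divided by the optimal one, maximized over all arrival rates and job distributions. We prove that this ratio is between $\mu/50$ and $(1+o(1))\mu$ for MTF, so its worst-case guarantee can be improved only by a constant factor. The lower bound uses three job sizes, drawn independently of the lengths, and holds at all sufficiently high arrival rates. For large $\mu$, the average-case ratio of Best Fit is at least $\mu/(50\ln\mu)$, by an example whose lengths depend on the sizes. That of First Fit is $(1+o(1))\ln\mu/\ln\ln\mu$. Finally, we give an $O(\mu)$-competitive algorithm that knows nothing about the distribution and whose average-case ratio is bounded by a (large) absolute constant.

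## 1 Introduction

In online bin packing, items with sizes in $(0,1]$ are revealed one at a time, and each must be placed at once into a bin of capacity 1. Three standard algorithms open a new bin only when the item fits nowhere else. Among the bins with enough room, First Fit (FF) selects the one opened earliest, Best Fit (BF) selects the fullest, and Move To Front (MTF) selects the one that most recently received an item.

The same rules are used to assign jobs to servers in the cloud. There, jobs leave when they complete, and a server is paid for as long as it holds a job. We treat 'job' and 'item' as synonyms, and likewise 'server' and 'bin'.

**Definition 1.** In the *server renting problem*, each job has an arrival time $a$, a size $s\in(0,1]$ and a length $\ell\in[1,\mu]$. It is *active* during $[a,a+\ell)$. On arrival it is assigned irrevocably to a bin, without knowledge of $\ell$. The active jobs of a bin must have total size at most 1. A bin is *released* when its last job leaves. The cost is the sum of the lifetimes of the bins.

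No deterministic online algorithm has a competitive ratio below $\mu$ [3], and several simple algorithms come within a constant factor of this bound. The choice among them has therefore rested largely on experiments. We compare them on the following random inputs.

**Definition 2.** A *workload* consists of a rate $\lambda>0$ and a distribution on $(0,1]\times[1,\mu]$. Jobs arrive as a Poisson process of rate $\lambda$, and their (size, length) pairs are independent samples from the distribution. Let $\mathrm{cost}(\mathcal A)$ and $\mathrm{opt}$ be the long-run expected costs per unit time of an algorithm $\mathcal A$ and of the optimal offline packing. The *average-case ratio* $R_{\mathcal A}(\mu)$ is the supremum of $\mathrm{cost}(\mathcal A)/\mathrm{opt}$ over all workloads.

### 1.1 Previous Work and Contribution

Li, Tang and Cai [8] introduced the problem and showed that the competitive ratio of Best Fit is unbounded. First Fit is $(\mu+3)$-competitive [10]. Kamali and López-Ortiz [3] gave a $(\mu+2)$-competitive algorithm for known $\mu$. They also proposed MTF and proved that it is $(6\mu+7)$-competitive. Murhekar et al. [9] later placed its competitive ratio between $2\mu$ and $2\mu+2$. The lower bounds in these papers use carefully arranged arrival sequences.

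With uniformly distributed sizes and lengths, the experiments of [3] mostly rank MTF first, Best Fit second and First Fit third. The experiments of [9] also favour MTF, and both papers recommend it for practice. On virtual machine traces, however, Lee and Tang [6] found First Fit to be better. Bounding the average-case performance of MTF under arbitrary distributions is posed as an open problem in [3]. The later comparisons of these algorithms on random inputs in [7, 9] are experimental.

Poisson arrivals have been studied in queueing theory. Stolyar [11] and Stolyar and Zhong [12] design placement rules that approach the optimum as the arrival rate grows, for a fixed finite set of job types with exponential lengths. Ghaderi, Zhong and Srikant [2] analyze a variant of Best Fit in a similar limit. These are limit theorems for a fixed distribution, whereas $R_{\mathcal A}(\mu)$ covers all distributions and all rates.

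Our results are as follows. Asymptotic notation in the table refers to $\mu\to\infty$.

| Algorithm | Competitive ratio | Average-case ratio (this paper) |
|---|---|---|
| Move To Front | between $2\mu$ and $2\mu+2$ [9] | between $\mu/50$ and $(1+o(1))\mu$ |
| Best Fit | unbounded [8] | $\Omega(\mu/\ln\mu)$ |
| First Fit | between $\mu$ and $\mu+3$ [8, 10] | $(1+o(1))\ln\mu/\ln\ln\mu$ |
| Reserve Fit (new) | at most $8\mu+17$ | $O(1)$ |

Thus, on Poisson inputs the guarantee of First Fit improves exponentially, while that of MTF improves by at most a constant factor.

For MTF we prove more. Fix any continuous length distribution, and draw sizes independently of lengths. For the worst size distribution, the loss of MTF at high arrival rates is, up to a constant factor, the maximum length divided by the *mean* length. This quotient is below 2 for uniform lengths, so experiments with uniform lengths cannot reveal the effect. First Fit loses a factor of at most 3 in the high-rate limit of every distribution.

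As in the adversarial examples of [3, 8], our lower bounds keep bins alive with tiny long jobs. The work lies in showing that an algorithm scatters such jobs by itself, in the steady state, when nobody controls the order of arrivals.

## 2 Preliminaries

We let jobs arrive over the whole real line. Almost surely there are arbitrarily early times at which no job is active, and our algorithms start afresh at such times. Hence the number $N(t)$ of bins at time $t$ is a well-defined stationary process, and $\mathrm{cost}(\mathcal A)=\mathbb E N(0)$. We define $\mathrm{opt}=\lim_{T\to\infty}\mathbb E\,\mathrm{OPT}(\sigma_T)/T$, where $\sigma_T$ consists of the jobs arriving in $[0,T)$. The limit exists by subadditivity. The *rate* of a kind of event is the expected number of such events per unit time.

A job is *large* if its size exceeds $1/2$. An unreleased bin is *free* if it holds no large job. Let $\rho=\lambda\,\mathbb E[s\ell]$ be the mean total size of the active jobs, and let $h$ be the mean number of active large jobs. Let $\beta=1-e^{-\lambda\mathbb E\ell}$ be the probability that some job is active. In our examples, all jobs that are not large have one small size $\varepsilon$, and we call them *grains*.

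**Proposition 1.** *Every workload has $\mathrm{opt}\ge\max\{\rho,h,\beta\}$. If all jobs that are not large are grains, arriving at rate $n$, then $\mathrm{opt}\le h+1+2\mu\varepsilon n$.*

*Proof.* The lower bound holds because bins have capacity 1, large jobs cannot share a bin, and every active job needs a bin. For the upper bound, give each large job its own bin and pack the grains by Next Fit, as in [3]. At most one bin accepts grains at any time. A bin stops accepting them only after receiving total size more than $1/2$, and it is released within the next $\mu$ time units. ∎

We use two standard facts. The first is the Mecke formula [5]. For a Poisson process $\Pi$ with intensity $\nu$ and a function $g\ge0$,
$$\mathbb E\sum_{x\in\Pi}g(x,\Pi\setminus\{x\})=\int\mathbb E\,g(x,\Pi)\,d\nu(x).$$
In other words, seen from a typical job, the other jobs have their usual distribution.

The second fact is that a job is placed before its length is seen. So if grains are selected by a rule that depends only on their placement and on earlier jobs, the lengths of the successive selected grains are independent and have their original distribution. This applies, for example, to the grains received by one bin.

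For the upper bounds, give a job of size $s$ the *weight* $\min\{2s,1\}$. A bin that is more than half full holds weight at least 1. Let $W$ be the maximum total weight of the active jobs during $[-\mu,0]$, and put $f(\mu)=\ln\mu/\ln\ln\mu$.

**Proposition 2.**

1. *For a fixed distribution and $\lambda\to\infty$, we have $1+\mathbb EW\le(2+o(1))\,\mathrm{opt}$.*
2. *As $\mu\to\infty$, uniformly over workloads, either $1+\mathbb EW\le(1+o(1))f(\mu)\,\mathrm{opt}$, or every algorithm costs at most $(1+\ln\ln\mu)\,\mathrm{opt}$.*

*Proof.* Cover $[-\mu,0]$ by $\lceil\mu/\tau\rceil$ intervals of length $\tau$. Let $V$ be the total weight of the jobs active at some time in one such interval. Then $V$ is compound Poisson, with jumps at most 1 and mean at most $2(1+\tau)\rho$. Hence $\mathbb Ee^{\theta V}\le\exp(2(1+\tau)\rho(e^\theta-1))$ for $\theta>0$. Summing over the intervals and applying Jensen's inequality gives
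$$\mathbb EW\le\frac{\ln\lceil\mu/\tau\rceil+2(1+\tau)\rho(e^\theta-1)}{\theta}.$$
For part 1, take $\tau$ and $\theta$ small and let $\rho\to\infty$.

For part 2, take $\tau=1$ and $e^\theta=f(\mu)$, which gives $1+\mathbb EW\le(1+o(1))f(\mu)\max\{1,\rho\}$. Let $v=\lambda\mathbb E\ell$ be the mean number of active jobs. If $v>\ln\ln\mu$, then $\mathrm{opt}\ge(1-o(1))\max\{1,\rho\}$. Otherwise, every algorithm costs at most $v\le(1+v)(1-e^{-v})\le(1+\ln\ln\mu)\,\mathrm{opt}$. ∎

## 3 Move To Front Algorithm

Our example has grains and two kinds of large jobs. An A-job nearly fills a bin, so it can reuse only a bin with very few grains. A B-job leaves room for many grains. When an A-job departs early, MTF is likely to hand its bin to a B-job. The bin moves to the front and collects grains, some of which are long. It then stays alive, and useless to A-jobs, for a long time.

**Theorem 1.** *Let $G$ be a continuous distribution function on $[1,\mu]$ with mean $m$, and let $M$ be the maximum of its support. There is a distribution on three sizes such that, when lengths are drawn from $G$ independently of sizes,*
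$$\mathrm{cost}(\mathrm{MTF})\ge\frac{M}{50\,m}\,\mathrm{opt}$$
*for all sufficiently large $\lambda$. In particular, $R_{\mathrm{MTF}}(\mu)\ge\mu/50$.*

*Proof.* Fix a small $\eta>0$ and a number $M'<M$ close to $M$. A grain is *long* if its length exceeds $M'$, which happens with positive probability. A-jobs have size $1-k\varepsilon$ and B-jobs have size $2/3$. Each kind arrives at rate $r$, and grains arrive at rate $\Gamma r$. We fix the constants below and then let $r\to\infty$.

Call a large job *good* if both of the following hold:

- The next $K$ arrivals are grains, and they come within one time unit.
- At least one of the first $k$ of these grains is long, and more than $k$ of all $K$ are long.

Choose $k$, then $K$, then $\Gamma$, so that for large $r$ a large job is good with probability at least $1-\eta$. Since $G$ is continuous, $\int(1-3G(\ell))_+\,dG(\ell)=1/6$. We can therefore choose $\delta\in(0,1)$ with
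$$\frac12\int\bigl(1-3G(\ell+2\delta)\bigr)_+\,dG(\ell)\ge\frac1{12}-\eta.\tag{1}$$
Finally, choose $\varepsilon\le1/12$ so that $(k+K)\varepsilon\le1/3$, $\;8\varepsilon\Gamma(\mu+1)<\delta/4$ and $2\mu\varepsilon\Gamma\le\eta$. By Proposition 1, $\mathrm{opt}\le(2m+\eta)r+1$.

A *conversion* is the placement of a B-job in a bin that holds at most $k$ grains. Let $\gamma$ be the rate of conversions and $\omega$ the rate of releases. A grain is *stray* unless it is placed in a bin that received a large job during the preceding $\delta$ time units. We prove three claims.

*Claim 1:* With probability tending to 1, no stray grain arrives in a given bounded interval. This remains true if one A-job is added to the input.

*Claim 2:* $\mathrm{cost}(\mathrm{MTF})\ge M'(\gamma-\eta r)$ and $\mathrm{cost}(\mathrm{MTF})\ge M'(\omega-2\eta r)-o(r)$.

*Claim 3:* $\gamma+\omega\ge(1/12-\eta)r-o(r)$.

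Claims 2 and 3 give $\mathrm{cost}(\mathrm{MTF})\ge M'(1/24-2\eta)r-o(r)$. For small $\eta$, for $M'$ close to $M$ and for large $r$, this exceeds $\frac{M}{50m}\mathrm{opt}$. The bound on $R_{\mathrm{MTF}}$ follows by taking $M=\mu$ and letting $m\to1$. It remains to prove the claims.

For Claim 1, cut time into slots of length $\delta/2$ and consider two consecutive slots. With probability tending to 1, at least $r\delta/4$ B-jobs arrive in the first slot, and at most $2\Gamma r(\mu+1)$ grains are active at some time in the two slots. These B-jobs occupy distinct bins until the second slot ends. Such a bin can refuse a grain only if its grains have total size more than $1/3-\varepsilon\ge1/4$. This happens to at most $8\varepsilon\Gamma r(\mu+1)<r\delta/4$ bins.

So one of these bins has room for a grain from the arrival of its B-job to the end of the second slot. During that period no grain passes it in the list of MTF. Another bin can then get ahead of it only by receiving a large job. Hence no grain of the second slot is stray. A union bound over the slots proves the claim. By the Cauchy–Schwarz inequality, stray grains also have rate $o(r)$.

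For Claim 2, consider a conversion by a good B-job at time $t$. Its bin is at the front and has room for the next $K$ grains, so it receives them all. More than $k$ of them stay beyond $t+M'$. The bin therefore survives until $t+M'$ and undergoes no further conversion by then. Thus the conversions by good jobs in $(-M',0]$ use distinct bins, all of which exist at time 0. This gives the first inequality.

For the second, note that by stationarity bins are opened at rate $\omega$. Each is opened by a large job or a stray grain. A bin opened by a good large job receives the next $k$ grains, and so it lives longer than $M'$.

For Claim 3, consider an A-job $x$ with arrival time $a$, length $\ell$ and departure time $d=a+\ell$. Let $X$ be its bin. By the Mecke formula, the other jobs form the original Poisson process. Put $q=G(\ell+2\delta)$ and suppose $q<1/3$.

Call another large job *brief* if its length is at most $\ell+2\delta$. The departures of brief jobs form a Poisson process of rate $2qr$. The arrivals of B-jobs that are not brief form an independent Poisson process of rate $(1-q)r$. Let $Q$ be a counter that starts at 0 at time $a$. It increases at each event of the first process and, if positive, decreases at each event of the second. This is an M/M/1 queue started empty. It is dominated by the stationary queue, so
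$$\Pr[Q(d)=0]\ge1-\frac{2q}{1-q}=\frac{1-3q}{1-q}.$$

Now consider the first event after $d$ that is either the arrival of a large job or the departure of a brief job. Let $E$ be the event that it is the arrival of a B-job and occurs before $d+\delta$. As $\delta<1$, the following three sets of jobs are disjoint: those that determine $Q(d)$, the brief jobs departing in $(d,d+\delta)$, and the large jobs arriving in $(d,d+\delta)$. Hence $E$ is independent of $Q(d)$, and $\Pr[E]=\frac1{2(1+q)}-o(1)$. Together with Claim 1, we find that with probability at least $(1-3q)/2-o(1)$, uniformly in $\ell$,
$$Q(d)=0,\qquad E\text{ occurs},\qquad\text{and no stray grain arrives in }[a,d+\delta].\tag{2}$$

Assume (2). The *stamp* of a bin is the last time it received a job. For $t\in[a,d+\delta]$, let $Z(t)$ count the free bins other than $X$ whose stamp is at least $a$. Then $Z(a)=0$.

Each counted bin held a large job at the time of its stamp, so it has room for a B-job. MTF chooses the fitting bin with the latest stamp. Thus every B-job that arrives before $d$ while $Z>0$ decreases $Z$.

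On the other hand, $Z$ increases only when a large job leaves a bin with stamp at least $a$. As no grain is stray, that job arrived no earlier than $a-\delta$, and so it is brief.

It follows that $Z(d)\le Q(d)=0$, and $Z$ is still 0 when the B-job of event $E$ arrives. At that moment, either $X$ has been released, or it is the only free bin with stamp at least $a$. In the latter case it holds at most $k$ grains and receives the B-job, which is a conversion.

In both cases, $x$ is the last large job placed in $X$ before the release or conversion. So different A-jobs account for different events. Integrating over $\ell$ and using (1) proves Claim 3. ∎

The dependence on $M/m$ and on $\mu$ is tight up to the constant.

**Theorem 2.** *As $\mu\to\infty$, we have $R_{\mathrm{MTF}}(\mu)\le\mu+(1+o(1))f(\mu)$. For a fixed distribution whose lengths are independent of sizes and have mean $m$ and maximum $M$, we have $\limsup_{\lambda\to\infty}\mathrm{cost}(\mathrm{MTF})/\mathrm{opt}\le M/m+2$.*

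*Proof.* During $[-\mu,0]$, call an unreleased bin *recent* if it has received a job after time $-\mu$. The recent bins form a prefix of the list, and at time 0 every bin is recent. A job that is not large increases their number only if all of them are more than half full. In that case there are at most $W$ of them.

So $N(0)$ is at most $W+1$ plus the number of large jobs arriving in $(-\mu,0]$. The last number has mean at most $\mu h$. In the independent case we may take $\mu=M$, and the mean is $(M/m)h$. Now apply Propositions 1 and 2. ∎

## 4 Best Fit Algorithm

For Best Fit we use large jobs of many types, which leave gaps of very different scales. Grains fill the gap beside each large job. After the job leaves, the remaining grains make its bin the best fit for the next job of the same type. Best Fit thus maintains separate bins for most types, although few large jobs are active at any time. The way bins pass from lower to higher types resembles Hammersley's particle process [1].

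We assume that ties are broken by opening time, but the proof does not use this.

**Theorem 3.** *For all sufficiently large $\mu$, we have $R_{\mathrm{BF}}(\mu)\ge\mu/(50\ln\mu)$.*

*Proof.* Put $\alpha=1/12$ and $K=\lfloor\mu/(24\ln\mu)\rfloor$. We fix $\mu$ and let an integer $b$ tend to infinity. Put $u_j=b^{2j+1}$, $n=u_{K+1}$ and $\varepsilon=n^{-2}$.

For $1\le j\le K$, large jobs of *type* $j$ have size $1-u_j\varepsilon$ and length 3, and they arrive at rate $\alpha/K$. Grains arrive at rate $n$. A grain is *long*, with length $\mu$, with probability $1/b$. Otherwise it is *short*, with length 1.

By Proposition 1, $\mathrm{opt}\le5/4+o(1)$. It therefore suffices to show that $\mathrm{cost}(\mathrm{BF})\ge3K/4-2$ for arbitrarily large $b$. We may assume that $\mathrm{cost}(\mathrm{BF})<K$ for all large $b$.

Let $T=(K+1)(\mu+1)$. Call the input *regular* if the following hold during $[-T,0]$.

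1. At most $\sqrt b$ different bins exist.
2. At all times, at least $n/2$ short grains, at most $2\mu n/b$ long grains, and at most $2n$ grains in total are active.
3. Among any $y\ge b^2$ grains received consecutively by one bin, between $y/(2b)$ and $2y/b$ are long.

The input is regular with probability $1-o(1)$. Indeed, every bin lives for at least one time unit, so the number of bins in condition 1 has mean at most $(T+3)K$, and Markov's inequality applies. Conditions 2 and 3 follow from Chernoff bounds. For condition 3, there are polynomially many runs in $b$, and each fails with probability $e^{-\Omega(b)}$.

We prove two claims for regular inputs and large $b$.

*Claim 1:* If a free bin receives a grain at a time $t\in[-T+1,0]$, then it holds more than $u_K$ grains just before $t$ and throughout $[t,t+\mu-1)$.

*Claim 2:* If a job of type $j$ arrives at a time $a\in[-j(\mu+1),-3]$, then its bin receives more than $u_{j-1}$ long grains during $(a+1,a+3)$.

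Say that type $j$ is *represented* if the latest job of that type arrived within the last $\mu$ time units and its bin has received no large job since. Different represented types have different bins.

Suppose that the input is regular, that $j$ is represented at time 0, and that its job has left. By Claim 2, the bin holds more than $u_{j-1}$ grains. It held at most $u_j$ grains when the job left, and by Claim 1 it has received none since. So its number of grains lies in $(u_{j-1},u_j]$. In particular $N(0)\ge K-U$, where $U$ is the number of unrepresented types.

Let $\Phi$ be the sum of the indices of the unrepresented types. An arrival increases $\Phi$ by at most $K$. Consider a job of type $j$ that arrives at time 0 and finds a regular input.

- If $j$ is unrepresented, it becomes represented. At most one other type loses its bin, and that type is smaller than $j$. So $\Phi$ decreases by at least 1.
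- If $j$ is represented and its previous job has left, Best Fit chooses a free bin whose number of grains lies in $(u_{j-1},u_j]$. This bin represents no other type, so $\Phi$ does not change.
- Otherwise, an earlier job of type $j$ is still active. This has probability at most $3\alpha/K$.

Apart from arrivals, $\Phi$ changes only when a large job has not been followed by another of its type within $\mu$ time units. Such events have total rate $\alpha e^{-\alpha\mu/K}\le\alpha\mu^{-2}$, and each adds at most $K$.

Since $\Phi$ is bounded and stationary, its expected change per unit time is zero. The Mecke formula gives
$$\frac{\alpha}{K}\,\mathbb EU\le\alpha\cdot\frac{3\alpha}{K}\cdot K+\alpha\mu^{-2}K+o(1).$$
Hence $\mathbb EU\le K/4+1+o(1)$, and $\mathrm{cost}(\mathrm{BF})\ge3K/4-1-o(1)$, as required.

For Claim 1, note that some bin holds at least $n/(2\sqrt b)>u_K$ grains, and such a bin is free. Every free bin has room for a grain. So a free bin chosen by Best Fit also holds at least $n/(2\sqrt b)$ grains. By condition 2, at least half of them are short, and hence arrived in $[t-1,t)$. By condition 3, the bin received at least $n/(8b^{3/2})>u_K$ long grains in that interval. They remain active throughout $[t,t+\mu-1)$.

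For Claim 2, we use downward induction on $j$. Let $X$ be the bin of the job. At time $a$ it holds at most $u_j$ grains.

Suppose that $X$ received a grain at a time $t\in(a+2-\mu,a)$. No grain opens a bin in this period, since a free bin with room always exists. By Claim 1, $X$ was not free at time $t$. So it held a job of some type $i$, which arrived at a time $a'>a-1-\mu$ and left by time $a$. If $i>j$, then by induction $X$ received more than $u_{i-1}\ge u_j$ long grains in $(a'+1,a'+3)$. All of them would be active at time $a$, which is impossible. Thus, during $(a+2-\mu,a+3)$, the bin $X$ receives grains only while it holds a job of type at most $j$. It therefore receives at most $u_j$ grains per unit interval, and at most $(\mu+2)u_j$ in total.

During $(a+2,a+3)$ at least $n/2$ grains arrive, and at most $\sqrt b\,u_K$ of them are placed beside large jobs. So at some time $t^*$ in this interval a grain goes to a free bin. As $X$ is fuller than every free bin, it must then hold exactly $u_j$ grains. All of them arrived after $a+2-\mu$. By condition 3, at most $2(\mu+2)u_j/b\le u_j/2$ of them are long.

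Hence $X$ received at least $u_j/2$ grains in $(t^*-1,t^*]$. By condition 3 again, it received at least $u_j/(4b)>u_{j-1}$ long grains in that interval. ∎

## 5 First Fit Algorithm

First Fit places a small job far down its list only when the total load is high. On Poisson inputs, the load rarely exceeds its mean by much.

**Theorem 4.** *As $\mu\to\infty$, we have $R_{\mathrm{FF}}(\mu)\le(1+o(1))\ln\mu/\ln\ln\mu$. For every fixed distribution, $\limsup_{\lambda\to\infty}\mathrm{cost}(\mathrm{FF})/\mathrm{opt}\le3$.*

*Proof.* A job that is not large passes only bins that are more than half full. If it arrives in $[-\mu,0]$, it is therefore placed in one of the first $W+1$ bins. The position of a bin never increases, so at time 0 every later bin holds a large job. Thus $\mathrm{cost}(\mathrm{FF})\le1+\mathbb EW+h$, and Propositions 1 and 2 apply. ∎

A burst of large jobs is not enough for a matching lower bound, because the grains stay in the first bin. We use one more large job, which enters the first bin while the number of grains is slightly below its mean. An ordinary upward fluctuation then pushes grains into all the bins of the burst.

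**Theorem 5.** *As $\mu\to\infty$, we have $R_{\mathrm{FF}}(\mu)\ge(1-o(1))\ln\mu/\ln\ln\mu$. This holds even for workloads with three sizes and two lengths, drawn independently.*

*Proof.* Fix a small $\eta>0$ and a large $\mu$, and put $z=\lfloor(1-\eta)f(\mu)\rfloor$. We let $n\to\infty$, and 'with high probability' refers to this limit.

Each job is *long*, with length $\mu$, with probability $p=n^{-1/4}$. Otherwise it is *short*, with length 1. Grains have size $\varepsilon=n^{-2}$ and arrive at rate $n$. Let $S(t)$ be the number of active grains, and put $C=\lfloor\mathbb ES(0)\rfloor$ and $k=2\lceil n^{0.4}\rceil$. H-jobs have size $1-C\varepsilon$ and A-jobs have size $1-k\varepsilon$. Each kind arrives at rate $\eta$.

By Proposition 1, $\mathrm{opt}\le1+2\eta+o(1)$. We show that $N(0)\ge z$ with probability at least $1-2\eta-o(1)$. Since $\eta$ is arbitrary, this proves the theorem.

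*The first bin.* Choose $T$, independent of $n$, so that with probability at least $1-\eta$ some interval $[t_0-2,t_0]\subseteq[-T,-2\mu]$ contains no arrival of a large job. With high probability, the following also hold throughout $[-T,0]$:

- All active large jobs are short.
- The number of active long grains is within $n^{0.45}$ of its mean $np\mu$.
- $|S(t)-C|\le n^{0.6}$.

Assume all these events. Then the grains arriving in $(t_0-1,t_0]$ all go to one bin $F$, which is the first bin. So at time $t_0$ only $o(n)$ grains lie outside $F$.

Call a grain an *overflow* if it is not placed in the first bin. As long as $F$ exists and holds no A-job, an overflow occurs only when $F$ holds an H-job and $C$ grains. Just after an overflow, the number of grains outside $F$ is therefore $S-C\le n^{0.6}$. This number increases only at overflows. It follows that throughout $[t_0,0]$ the bin $F$ holds $n-o(n)$ grains, is not released, and accepts no A-job.

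Each overflow stays for at least one time unit, so there are $O(n^{0.6})$ overflows in $[-2\mu,0]$. The expected number of long grains among that many overflows is $O(n^{0.35})$. Thus, with high probability,
$$\text{at most }k/2\text{ long grains lie outside }F\text{ at any time in }[-\mu,0].\tag{3}$$
Also $pk\to\infty$. So with high probability,
$$\text{every bin that receives }k/2\text{ grains after an A-job arriving in }[-\mu,0]\text{ receives a long one among them.}\tag{4}$$
Here (4) refers to the first $k/2$ grains that follow the A-job.

*A burst.* Place $\lfloor\mu/3\rfloor$ disjoint slots of the form $(t,t+3]$ in $(-\mu,0]$. Call a slot *critical* if both of the following hold.

- (a) The large jobs arriving in it are one H-job followed by $z$ A-jobs, and they all arrive in $(t+2,t+2.5]$.
- (b) The number of active short grains is at least $\sqrt n$ below its mean throughout $[t+2,t+2.5]$, and at least $\sqrt n$ above its mean at time $t+3$.

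These two events are independent, and they depend only on jobs arriving in the slot. The probability of (a) is
$$e^{-6\eta}\,\frac{(\eta/2)^{z+1}}{(z+1)!}\ge\mu^{-1+\eta/2}$$
for large $\mu$. For (b), centre the number of active short grains at time $u$ and divide it by $\sqrt n$. By Donsker's theorem, this process converges to $B(u)-B(u-1)$, where $B$ is a Brownian motion. Wiener measure has full support, so for large $n$ the probability of (b) is at least an absolute positive constant. Hence, if $\mu$ is large, some slot is critical with probability at least $1-\eta$.

Consider a critical slot. No large job is active in $[t+1,t+2]$, and $S\le C$ in $[t+2,t+2.5]$. So there is no overflow in $(t+1,t+2.5]$. By (3), at most $k/2$ grains lie outside $F$ during $[t+2,t+2.5]$.

The H-job therefore enters $F$, and each A-job enters the first free bin, or a new bin if there is none. At time $t+2.5$ the A-jobs occupy positions $2,\dots,z+1$, and none of these large jobs leaves by time $t+3$. For large $n$,
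$$S(t+3)\ge C+\sqrt n-n^{0.45}>C+zk+k/2.$$
So some grain arriving after $t+2.5$ passed the first $z+1$ bins. At that moment each of the $z$ bins with an A-job held $k$ grains, and at least $k/2$ of them arrived after the A-job. By (4), each of these bins received a long grain after time $-\mu$. All $z$ bins thus exist at time 0. ∎

### 5.1 Removing the Dependence on $\mu$: Reserve Fit Algorithm

In the last example, a rare burst of larger jobs takes the room that the smaller jobs are about to need. The following algorithm prevents this by leaving a margin for smaller jobs, in the spirit of trunk reservation in loss networks [4]. It shows that the lower bounds above belong to the three algorithms and not to the problem.

For $j\ge1$, a job has *class* $j$ if its size lies in $(2^{-j-1},2^{-j}]$.

> *Reserve Fit:* Every large job gets a private bin. The other jobs are divided among *pools* with capacities $2,4,8,\dots$, and each pool runs First Fit on its own bins. When a job of class $j$ arrives, let $S_j$ be the total size of the active jobs of class at least $j$ in all pools, including the new job. A pool of capacity $c$ *admits* the job if
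> $$P_j+S_j\le c-1/j,$$
> where $P_j$ is the total size of the active jobs of class less than $j$ in that pool. The job joins the first pool that admits it.

The algorithm uses neither $\mu$ nor any information about the workload.

**Theorem 6.** *Reserve Fit is $(8\mu+17)$-competitive, and its average-case ratio is bounded by an absolute constant.*

*Proof.* The active jobs in a pool of capacity $c$ have total size at most $c$. The pool opens a bin only when all its bins are more than half full, so it never has more than $2c$ bins. The pools with capacities up to $c$ thus use at most $4c$ bins. The private bins cost no more than the optimum.

For the competitive ratio, let $L(t)$ be the total size of the jobs active at some time in $[t-\mu,t]$. A pool of capacity $c/2$ refuses a job only if the total active size exceeds $c/2-1$. So every pool in use at time $t$ has capacity $c\le2L(t)+2$. The pools therefore use at most $8L(t)+8$ bins, and none when no job is active. Moreover,
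$$\int L(t)\,dt=\sum s(\ell+\mu)\le(\mu+1)\sum s\ell\le(\mu+1)\,\mathrm{OPT}.$$
The total cost is at most $(8(\mu+1)+8+1)\,\mathrm{OPT}$.

For the average-case ratio, consider the first pool whose capacity $c$ is at least $8\rho+4$. The pools up to this one cost at most $4c\beta\le64\rho+32\beta$ per unit time. We prove the following.

*Claim:* There is an absolute constant $\kappa$ such that a job of class $j$ arriving at time 0 fails the admission test of this pool with probability at most $\kappa2^{-j}$.

Every bin of a later pool holds a job that failed this test. A job of class $j$ has $2^{-j}<2s$. By the claim and the Mecke formula, the mean number of such active jobs is at most $\lambda\,\mathbb E[2\kappa s\ell]=2\kappa\rho$. The theorem then follows from Proposition 1.

To prove the claim, first note that failure requires the other active jobs to have total size more than $c-3/2>8\rho$. By the exponential Markov inequality, this has probability at most $e^{(e-1)\rho-8\rho}\le e^{-6\rho}$. This settles the case $j\le\rho$. By increasing $\kappa$, we may now assume that $j>\rho$ and $j\ge7$. The size $s$ of the job then satisfies $s\le2^{-j}\le1/(2j^2)$.

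Let $Y(t)$ be the total size of the other jobs of class at least $j$ that are active at time $t$. Call a time $t$ *unusual* if $|Y(t)-\mathbb EY(t)|>1/(4j^2)$. The variable $Y(t)$ is compound Poisson, with jumps at most $2^{-j}$ and variance at most $2^{-j}\rho$. By Bernstein's inequality, a fixed time is unusual with probability at most $2\exp(-2^j/(64j^5))$.

Suppose that the job fails the test. If the pool holds no job of class less than $j$, then $Y(0)>c-3/2>\rho+1$, and time 0 is unusual.

Otherwise, among the active jobs of class less than $j$ in the pool, take the one that arrived last. Let $i<j$ be its class and $t$ its arrival time. All jobs counted in $P_j(0)$ were in the pool at time $t$. Each was then counted in $P_i(t)$ or in $S_i(t)$, and none is counted in $Y(t)$. Since the job of class $i$ was admitted,
$$P_j(0)+Y(t)\le P_i(t)+S_i(t)\le c-1/i.$$
Failure at time 0 means that $P_j(0)+Y(0)+s>c-1/j$. Subtracting gives
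$$Y(0)-Y(t)>\frac1i-\frac1j-s>\frac1{2j^2}.$$
So one of the times $0$ and $t$ is unusual.

The jobs of class less than $j$ are independent of the process $Y$. The mean number of them active at time 0 is at most $2^j\rho\le j2^j$. A union bound over their arrival times and time 0 bounds the probability of failure by
$$2(1+j2^j)\exp\bigl(-2^j/(64j^5)\bigr)=O(2^{-j}).$$
This proves the claim. ∎

## 6 Concluding Remarks

On Poisson inputs with arbitrary job distributions, MTF can lose a factor linear in $\mu$, and Best Fit a factor that is nearly linear. First Fit loses only $(1+o(1))\ln\mu/\ln\ln\mu$, and a constant factor is achievable. The advantage of MTF observed for uniform distributions therefore does not extend to all distributions. Our examples combine very small jobs with jobs that nearly fill a server, and we do not claim that they describe typical workloads. Likewise, the constant in Theorem 6 is far too large to serve as a practical guarantee.

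Three questions remain. The leading constant for MTF lies between $1/50$ and $1$. For Best Fit we prove no upper bound, and our example uses lengths that depend on the sizes. Finally, it would be interesting to know whether a constant average-case ratio is possible for an algorithm that opens a bin only when the job fits nowhere else.
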